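\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}

\newcommand*{\real}{\mathbb{R}}
\newcommand*{\opt}{\mathrm{OPT}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{Maximum Redundant Sets in Precedence Relation Systems with One Side Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the removal of as many relations as possible from a system of precedence relations $x_i - x_j \le c_{ij}$ in $n$ variables, without changing the solution set. Sou (2015) solved this problem in polynomial time when every cycle of the precedence graph has positive weight. Under the same condition on the cycles, we determine how far that result extends when the system contains one additional linear inequality. The answer depends on the signs in this inequality. Suppose that it has at most $p$ negative coefficients, or at most $p$ positive ones. For $p = 1$ the problem remains solvable in polynomial time. For every fixed $p \ge 2$ and $\varepsilon > 0$ it is NP-hard to approximate within $n^{1 - 2^{1-p} - \varepsilon}$, even for acyclic graphs with zero weights and polynomially bounded coefficients. The exponent is exact: for every fixed $p$ we give a polynomial-time algorithm with ratio $O(n^{1 - 2^{1-p}} \log n)$. When $p$ is unrestricted, ratio $n$ is achievable and ratio $n^{1-\varepsilon}$ is NP-hard.
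\end{abstract}

\section{Introduction}

\subsection{Statement of problem}
The systems studied in this paper have real variables indexed by $V = \{1,\ldots,n\}$ and take the form
\begin{equation} \label{eqn:system}
x_i - x_j \le c_{ij}, \quad (i,j) \in E, \qquad\qquad a^T x \le a_0 .
\end{equation}
The inequalities indexed by $E$ are the \emph{precedence relations}, and the directed graph $(V,E)$ with edge weights $c_{ij}$ is the \emph{precedence graph}. The last inequality is the \emph{side constraint}.

\begin{definition}[Redundant set]
A set $R \subseteq E$ is redundant if deleting all relations in $R$ from (\ref{eqn:system}) leaves the solution set unchanged.
\end{definition}

{\bf The maximum redundant set problem} asks for a redundant set of the largest cardinality, denoted $\opt$. An algorithm has \emph{ratio} $\rho$ if it always returns a redundant set with at least $\opt/\rho$ members. The results are stated in terms of the following parameter.

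\begin{definition}[Sign count]
The sign count of $a$ is the smaller of the number of negative entries and the number of positive entries of $a$.
\end{definition}

The following is assumed throughout.

\begin{assumption} \label{asm:standing}
System (\ref{eqn:system}) has rational data and at least one solution. Every directed cycle of its precedence graph has positive weight.
\end{assumption}

Without a side constraint, this is the tractable case identified by Sou \cite[Theorem~1]{Sou}, in which the maximum redundant set is unique and can be found in $O(n^3)$ time. We ask how much of this tractability survives one more inequality.

\subsection{Main contributions and previous works}
Under Assumption~\ref{asm:standing} we prove the following.
\begin{enumerate}
\item For sign count at most one, the problem is solvable in polynomial time. For arbitrary sign count, ratio $n$ is achievable (Theorem~\ref{thm:easy}).
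\item For sign count at most $p$, with $p \ge 2$ fixed, ratio $n^{1-2^{1-p}-\varepsilon}$ is NP-hard to achieve. For unrestricted sign count, ratio $n^{1-\varepsilon}$ is NP-hard to achieve (Theorem~\ref{thm:lower}).
\item For sign count at most $p$, with $p \ge 2$ fixed, ratio $O(n^{1-2^{1-p}} \log n)$ is achievable in polynomial time (Theorem~\ref{thm:upper}).
\end{enumerate}
Thus, unless $\mathrm{P} = \mathrm{NP}$, the best approximation exponents for $p = 1,2,3,4,\ldots$ are exactly
\[
0, \quad \tfrac12, \quad \tfrac34, \quad \tfrac78, \quad \ldots
\]

The closest earlier work is \cite{Sou}, which extends the minimum equivalent graph problem \cite{MT} and transitive reduction \cite{AGU} to weighted graphs. A related reduction of difference constraints appears in \cite{LLPY}. When zero-weight cycles are allowed, \cite{Sou} reduces the problem without a side constraint to minimum equivalent graph problems. The maximization form of the latter is MAX SNP-hard and admits ratio $2$ \cite{BDK}. Its minimization form was studied in \cite{KRY,BDK} and now admits a ratio below $3/2$ \cite{HY}. Hence no polynomial inapproximability occurs without a side constraint.

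For general linear systems, linear programming gives a subsystem from which no further inequality can be deleted (e.g., \cite{Telgen,AJ}). If there are implicit equalities, this subsystem need not be a smallest one. We know of no earlier approximation bounds for the maximum redundant set problem with a side constraint.

Several ingredients of the proofs are borrowed. The lower bound starts from the hardness of independent set \cite{Hastad,Zuckerman} and uses lexicographic graph products, a classical means of amplifying a gap \cite{GJ}. Independent set has also been used for the related maximum feasible subsystem problem \cite{AK}, and geometrically scaled demands have been used in lower bounds for unsplittable flow \cite{AR}. What is new here is that $p$ negative coefficients suffice to encode a product of $p-1$ graphs without listing the edges of the product.

The algorithm follows the method of partitioning an instance into easy parts \cite{Halldorsson}. It uses heavy paths \cite{ST} and the idea of certifying dominators by two incoming edges per node \cite{GT}. Its main steps show that the relevant dominator forests fit into one common forest, and that the resulting conflicts can be colored with the same exponent as in the lower bound.

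\subsection{Application motivations}
The simplification in \cite{Sou} is intended as preprocessing for scheduling and resource allocation. For this purpose it may be enough to preserve the optimal schedules. Suppose that a linear cost $a^T x$ has finite minimum $a_0$ over the precedence relations. Deleting $R$ preserves the set of minimizers exactly when $R$ is redundant in (\ref{eqn:system}). All three theorems apply to this setting, since the hard instances below are of this form.

For example, the total weighted start time $\sum_j w_j (x_j - x_1)$, with $w_j \ge 0$ and measured from a reference event $x_1$, has sign count at most one. A cost measured from $p$ reference events has sign count at most $p$.

\subsection{Organization}
Section~\ref{sec:graph} turns redundancy into a reachability condition on acyclic graphs and settles the easy cases. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives the matching algorithm. Section~\ref{sec:conclusion} states what remains open.

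\section{Graph interpretation of the problem} \label{sec:graph}

\subsection{Rigid graphs}
For a node set $S$ we write $a(S) = \sum_{i \in S} a_i$, and likewise for other vectors. A node set is \emph{closed} if no edge leaves it. In this subsection $D = (C,A)$ is an acyclic directed graph with $|C| \ge 2$, and $a \in \real^C$ satisfies $a(C) = 0$.

\begin{definition}[Rigid graph]
$D$ is rigid if $a^T y > 0$ for every nonconstant $y \in \real^C$ that satisfies $y_i \le y_j$ for all $(i,j) \in A$.
\end{definition}

Equivalently, the system on $D$ with all $c_{ij} = 0$ and $a_0 = 0$ has only constant solutions.

A node $r$ with $a_r < 0$ is a \emph{source}, and its supply is $\beta_r = -a_r$. A node $z$ with $a_z > 0$ is a \emph{target}. We put $w_z = \max\{a_z,0\}$ for every node $z$. Sources may have incoming edges, and targets may have outgoing edges. The set of sources is $\Gamma$, so $\beta(\Gamma) = w(C)$. For $\Delta \subseteq \Gamma$, let $N_D(\Delta)$ be the set of nodes reachable from $\Delta$ in $D$, including $\Delta$ itself.

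\begin{lemma} \label{lem:rigid}
$D$ is rigid if and only if the following three conditions hold:
\begin{enumerate}[label=(R\arabic*)]
\item \label{R1} Every node that is not a target has an outgoing edge.
\item \label{R2} Every node that is not a source has an incoming edge.
\item \label{R3} $w(N_D(\Delta)) > \beta(\Delta)$ for every $\Delta$ with $\emptyset \ne \Delta \subsetneq \Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
A nonconstant $y$ is a constant plus a positive combination of the indicator vectors of its nonempty proper upper level sets. If $y_i \le y_j$ on all edges, these sets are closed. Since $a(C) = 0$, it follows that $D$ is rigid if and only if
\begin{equation} \label{eqn:closed}
a(S) > 0 \quad \text{for every closed $S$ with $\emptyset \ne S \ne C$.}
\end{equation}

Assume (\ref{eqn:closed}). A node without outgoing edges forms a closed set, and so does the complement of a node without incoming edges. This gives \ref{R1} and \ref{R2}. Let $\emptyset \ne \Delta \subsetneq \Gamma$ and $S = N_D(\Delta)$. If $S = C$, then $w(S) = \beta(\Gamma) > \beta(\Delta)$. Otherwise $0 < a(S) \le w(S) - \beta(\Delta)$. This gives \ref{R3}.

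Conversely, assume the three conditions, let $S$ be as in (\ref{eqn:closed}), and put $\Delta = S \cap \Gamma$. By acyclicity and \ref{R2}, every node is reachable from a source, so $\Delta \ne \Gamma$. By acyclicity and \ref{R1}, $S$ contains a target. If $\Delta = \emptyset$, then $a(S) = w(S) > 0$. Otherwise $a(S) \ge w(N_D(\Delta)) - \beta(\Delta) > 0$.
\end{proof}

\subsection{Decomposition of the maximum redundant set problem}
Let $P$ be the solution set of (\ref{eqn:system}), and let $E^=$ be the set of precedence relations that hold with equality throughout $P$. The graph $(V,E^=)$ is acyclic, because a cycle in it would have weight zero. Its weakly connected components with at least one edge are called \emph{cores}.

We use two standard facts \cite[Chapter~8]{Schrijver}. Every inequality description of a nonempty polyhedron contains a defining inequality for each facet. Conversely, the polyhedron is cut out of its affine hull by any choice of one defining inequality per facet.

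\begin{lemma} \label{lem:decomp}
Every core $D = (C,A)$ satisfies $a(C) = 0$. A set $R \subseteq E$ is redundant if and only if
\begin{enumerate}[label=(\roman*)]
\item every facet of $P$ is defined by the side constraint or by a relation in $E \setminus R$, and
\item $D - R$ is rigid for every core $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q$ be the solution set of the precedence relations alone. Lowering all $c_{ij}$ slightly creates no negative cycle, so some $x^\circ \in Q$ satisfies all precedence relations strictly. Let $x^\star$ be a relative interior point of $P$. It satisfies every relation outside $E^=$ strictly.

If $E^= = \emptyset$, then $x^\star$ is interior to $Q$. In this case $P$ is full-dimensional, and the claim follows from the two standard facts.

Let $E^= \ne \emptyset$. Then $a^T x \ge a_0$ on $Q$. Otherwise, a small step toward $x^\circ$ from a point of $Q$ with $a^T x < a_0$ would give a point of $P$ at which no relation is tight. In particular, $a^T x^\star = a_0$.

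Suppose $y$ is constant on each component of $(V,E^=)$. Then $x^\star \pm \eta y \in Q$ for small $\eta > 0$, and hence $a^T y = 0$ and $x^\star \pm \eta y \in P$. This shows that $a(C) = 0$ for every component $C$. It also shows that the affine hull of $P$ consists exactly of the points $x^\star + y$ with $y$ constant on each component.

Let $R$ be redundant. Then (i) holds. Suppose $D - R$ is not rigid for some core $D$. Take a vector $y$ witnessing this and extend it by zeros. For small $\eta > 0$, the point $x^\star + \eta y$ satisfies the reduced system but lies outside the affine hull of $P$, a contradiction.

Conversely, assume (i) and (ii), and let $x$ satisfy the reduced system. The vector $y = x - x^\star$ satisfies $y_i \le y_j$ on $E^= \setminus R$, and $a^T y \le 0$. A component contributes zero to $a^T y$ if $y$ is constant on it, and a positive amount otherwise. Hence $y$ is constant on every component. So $x$ lies in the affine hull of $P$, and (i) gives $x \in P$.
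\end{proof}

Taking $R = \emptyset$ shows that every core is rigid. Condition (i) concerns only relations outside $E^=$, each of which defines at most one facet. Linear programming identifies $E^=$ and groups the other inequalities by facet, so this part of the problem is solved exactly in polynomial time.

It therefore suffices to achieve the desired ratio on each core separately. On a core $D$, a set $R$ is redundant exactly when $D - R$ is rigid. The substitution $x \mapsto -x$ reverses all edges and changes the sign of $a$. Hence, if the sign count is at most $p$, we may assume that every core has at most $p$ sources.

\begin{theorem} \label{thm:easy}
Under Assumption~\ref{asm:standing}, a maximum redundant set can be found in polynomial time if the sign count is at most one. For arbitrary sign count, ratio $n$ can be achieved in polynomial time.
\end{theorem}
\begin{proof}
Consider a core with one source, so that \ref{R3} is vacuous. Form a bipartite graph with an out-copy and an in-copy of every node, in which $(i,j)$ joins the out-copy of $i$ to the in-copy of $j$. Conditions \ref{R1} and \ref{R2} require the retained edges to cover a prescribed set of copies. A smallest such cover consists of a maximum matching among the prescribed copies and one edge for each prescribed copy left unmatched.

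Now consider any core, with $\nu$ nodes. By Farkas' lemma, rigidity says that $a$ and the coefficient vectors of the retained relations positively span the space $\{v : v(C) = 0\}$, which has dimension $\nu - 1$. A positively spanning family in dimension $d$ has a positively spanning subfamily of at most $2d$ vectors \cite{Davis}. Thus, deleting edges one at a time for as long as rigidity can be preserved leaves at most $2(\nu-1)$ edges. By (\ref{eqn:closed}), every rigid graph is weakly connected and so has at least $\nu - 1$ edges. If the procedure deletes $k \ge 1$ edges, the optimum is therefore at most $k + \nu - 1 \le nk$. If it deletes none, the optimum is zero, because subsets of redundant sets are redundant.
\end{proof}

\section{Inapproximability of the maximum redundant set problem} \label{sec:lower}

\begin{theorem} \label{thm:lower}
Fix an integer $p \ge 2$ and $0 < \varepsilon < 1 - 2^{1-p}$. For systems with sign count at most $p$, it is NP-hard to achieve ratio $n^{1-2^{1-p}-\varepsilon}$. This holds even if the precedence graph is acyclic, all $c_{ij}$ and $a_0$ are zero, and the entries of $a$ are integers of absolute value at most $n^{p-1}$. Consequently, for unrestricted sign count it is NP-hard to achieve ratio $n^{1-\varepsilon}$, for every fixed $0 < \varepsilon < 1$.
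\end{theorem}

We first describe the construction, and then choose its parameters.

\subsection{Encoding a lexicographic product}
Put $L = p-1$, and let $H_1,\ldots,H_L$ be undirected graphs, where $H_\ell$ has vertices $1,\ldots,g_\ell$. The vertices of their \emph{lexicographic product} are the words $u = (u_1,\ldots,u_L)$ with $1 \le u_\ell \le g_\ell$. Two words are adjacent if, at the first position $\ell$ where they differ, their letters are adjacent in $H_\ell$.

The independence number of the product is $\prod_\ell \alpha(H_\ell)$. Indeed, a set of words is independent exactly when its first letters form an independent set of $H_1$ and, for each first letter, the suffixes are independent in the product of the remaining graphs.

List the words in lexicographic order. For a prefix $\pi$ of length $\ell$, the words beginning with $\pi$ form an interval $B_\pi$ of this list, called a \emph{block of level $\ell$}. Blocks of level $L$ are single words.

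We define a directed graph $D$. A \emph{link} from one node to another is a path of two edges through a new node that is used nowhere else.
\begin{enumerate}
\item For each word $u$ there are nodes $s_u,t_u$ and an edge $e_u = (s_u,t_u)$. If $u'$ is the next word, there is a link from $t_u$ to $s_{u'}$. Together these form one directed path, the \emph{spine}.
\item There are sources $r_1,\ldots,r_p$. For $\ell \le L$, there is a link from $r_\ell$ to $s_u$ whenever $u$ is the first word of a block of level $\ell$. There is a link from $r_p$ to every $t_u$.
\item There is a target $z_0$, with a link to it from every $s_u$ and every $t_u$.
\item For each $\ell \le L$, each prefix $\pi$ of length $\ell-1$ and each edge $\{i,j\}$ of $H_\ell$, there is a target $z_{\pi,\{i,j\}}$. It receives links from $t_u$ and $t_v$, where $u$ and $v$ are the last words of $B_{\pi i}$ and $B_{\pi j}$. These targets form the set $Z_\ell$.
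\end{enumerate}
The graph $D$ is acyclic. Set $w_{z_0} = p$ and $\beta_{r_p} = 1$. For $\ell = L, L-1, \ldots, 1$, define
\begin{equation} \label{eqn:weights}
W_\ell = \sum_{k > \ell} \beta_{r_k}, \qquad w_z = W_\ell \quad (z \in Z_\ell), \qquad \beta_{r_\ell} = w(Z_\ell) + 1 .
\end{equation}
Let $a$ equal $w$ on the targets, $-\beta$ on the sources, and zero elsewhere. The total supply $W_0 = \beta(\Gamma)$ equals the total target weight, so the entries of $a$ sum to zero. Moreover, $W_L = 1$ and $W_{\ell-1} = (|Z_\ell|+1) W_\ell + 1 \le n W_\ell$, where $n$ is the number of nodes. Hence $|a_i| \le W_0 \le n^{p-1}$ for all $i$. Finally, set all $c_{ij}$ and $a_0$ to zero.

\begin{lemma} \label{lem:encoding}
The redundant sets of this system are exactly the sets $\{e_u : u \in I\}$ with $I$ independent in the lexicographic product.
\end{lemma}
\begin{proof}
We show that these are exactly the sets $R$ for which $D - R$ is rigid. The case $I = \emptyset$ then shows that the system has only constant solutions, and the lemma follows.

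The middle node of a link is neither a source nor a target, so deleting an edge of a link violates \ref{R1} or \ref{R2}. It remains to consider $R = \{e_u : u \in I\}$ for a set of words $I$. Conditions \ref{R1} and \ref{R2} then hold by virtue of the links alone.

Suppose that $I$ is independent. For each target $z_{\pi,\{i,j\}} \in Z_\ell$, one of $B_{\pi i}$ and $B_{\pi j}$ is disjoint from $I$. The source $r_\ell$ reaches the target through that block. In addition, every source reaches $z_0$. For $\emptyset \ne \Delta \subsetneq \Gamma$ we obtain
\[
w(N_{D-R}(\Delta)) \;\ge\; p + \sum_{\ell \le L, \; r_\ell \in \Delta} w(Z_\ell) \;=\; \beta(\Delta) + p - |\Delta| \;>\; \beta(\Delta).
\]
So \ref{R3} holds.

Suppose that $I$ is not independent. Then $I$ meets both $B_{\pi i}$ and $B_{\pi j}$ for some target $z = z_{\pi,\{i,j\}} \in Z_\ell$. Let $\Delta = \{r_1,\ldots,r_\ell\}$. A path in $D$ from $\Delta$ to $z$ enters the spine at the start of a block of level at most $\ell$, which is also the start of a block of level $\ell$. It follows the spine and leaves it at the end of $B_{\pi i}$ or $B_{\pi j}$. It therefore traverses one of these two blocks completely, and so it uses an edge of $R$. Hence $z \notin N_{D-R}(\Delta)$, and by (\ref{eqn:weights})
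\[
w(N_{D-R}(\Delta)) \le W_0 - W_\ell = \beta(\Delta).
\]
So \ref{R3} fails.
\end{proof}

\subsection{Choice of the factors}
Level $\ell$ contributes at most $g_1 \cdots g_{\ell-1} g_\ell^2$ targets. These bounds are all equal when $g_\ell = g_{\ell+1}^2$, and this choice produces the exponent in Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For every fixed $0 < \delta < 1/2$, it is NP-hard to distinguish graphs $H$ on $g$ vertices with $\alpha(H) \ge g^{1-\delta}$ from those with $\alpha(H) \le g^\delta$ \cite{Hastad,Zuckerman}. Take $\delta = \varepsilon/2$ and put $J = 2^{p-1}$.

Let $H_\ell$ be the lexicographic product of $2^{L-\ell}$ copies of $H$. Then
\[
g_1 \cdots g_L = g^{J-1}, \qquad g_1 \cdots g_{\ell-1} g_\ell^2 = g^J \quad (1 \le \ell \le L).
\]
The system is therefore constructed in polynomial time and has $n \le \kappa g^J$ variables, where $\kappa \ge 1$ depends only on $p$. By Lemma~\ref{lem:encoding},
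\[
\opt = \alpha(H)^{J-1}.
\]

Consider an algorithm with ratio $n^{1-1/J-\varepsilon} \le \kappa g^{J-1-J\varepsilon}$. If $\alpha(H) \ge g^{1-\delta}$, it returns at least
\[
\frac{g^{(1-\delta)(J-1)}}{\kappa\, g^{J-1-J\varepsilon}} = \frac{g^{\varepsilon(J+1)/2}}{\kappa}
\]
relations. If $\alpha(H) \le g^\delta$, it returns at most $g^{\varepsilon(J-1)/2}$ relations. The two cases are distinguished as soon as $g^\varepsilon > \kappa$, and smaller graphs can be handled by enumeration.

For the last assertion, choose $p$ with $2^{1-p} \le \varepsilon/2$ and apply the first assertion with $\varepsilon/2$.
\end{proof}

\section{An approximation algorithm with the same exponent} \label{sec:upper}

\begin{theorem} \label{thm:upper}
Fix an integer $p \ge 2$. For systems that satisfy Assumption~\ref{asm:standing} and have sign count at most $p$, there is a deterministic polynomial-time algorithm with ratio $O(n^{1-2^{1-p}} \log n)$.
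\end{theorem}

By Section~\ref{sec:graph}, it suffices to treat one core $D = (C,A)$ with $2 \le |\Gamma| \le p$. An edge $e$ is a \emph{candidate} if $D - e$ is rigid. Every redundant set consists of candidates. We will partition the candidates into $O(n^{1-2^{1-p}} \log n)$ classes, and solve the problem within a constant factor on each class. Fix a topological order of $D$.

\subsection{Preparatory results}
The first partition takes care of \ref{R1}, \ref{R2} and at least one source.

\begin{lemma} \label{lem:first}
In polynomial time the candidates can be partitioned into at most $2^{2p+2}$ classes, such that each class $U$ has a set $T \subsetneq \Gamma$ with the following properties:
\begin{enumerate}[label=(\alph*)]
\item Every $r \in T$ reaches the tail of every edge of $U$ in $D$.
\item For every $R \subseteq U$, the graph $D - R$ satisfies \ref{R1} and \ref{R2}.
\item For every $R \subseteq U$ and $r \in \Gamma \setminus T$, we have $N_{D-R}(r) = N_D(r)$.
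\end{enumerate}
\end{lemma}
\begin{proof}
For an edge $e$, let $T(e)$ be the set of sources that reach the head of $e$ in $D$ but not in $D - e$. All of them reach the tail of $e$. If $e$ is a candidate, then every node of $D-e$ is reachable from a source, so $T(e) \ne \Gamma$.

Form the following families of pairs of edges. The first contains one pair of outgoing edges at every node that has at least two. The second is defined in the same way with incoming edges. For each source $r$, a further family contains one pair of incoming edges with tails in $N_D(r)$ at every node that has at least two such edges.

The pairs within one family are disjoint. Hence each family has a two-coloring of $A$ that separates all its pairs. Partition the candidates according to these at most $p+2$ colors and the set $T = T(e)$. Then (a) holds, and no class contains a selected pair.

If a node that is not a target has only one outgoing edge, that edge is not a candidate. If it has at least two, one edge of its selected pair lies outside $U$. This proves \ref{R1}, and \ref{R2} is symmetric.

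For (c), let $r \notin T$ and $z \in N_D(r) \setminus \{r\}$. If only one edge $e$ enters $z$ from $N_D(r)$, then $r \in T(e)$, and so $e \notin U$. If there are several such edges, one edge of the selected pair lies outside $U$. Induction along the topological order shows that $r$ reaches $z$ in $D - U$.
\end{proof}

Fix such a class $U$ and its set $T$. For a source $r$ and a node $z \in N_D(r)$, define
\[
d_r(z) = \{ e \in U : \text{$e$ lies on every path from $r$ to $z$ in $D$} \}.
\]
By Lemma~\ref{lem:first}(c), this set is empty when $r \notin T$. In a rooted forest, a \emph{branch} is either the empty set or an element together with all its ancestors.

\begin{lemma} \label{lem:forest}
One can construct in polynomial time a rooted forest $F$ on the set $U$, and for each $r \in T$ a forest $F_r$ obtained from $F$ by deleting some parent pointers, such that:
\begin{enumerate}[label=(\alph*)]
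\item For fixed $z$, the sets $d_r(z)$ are totally ordered by inclusion.
\item For $r \in T$, every set $d_r(z)$ is a branch of $F_r$. So is $d_r(y) \cup \{e\}$, for every $e \in U$ with tail $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r,r' \in T$, and let $e \in d_r(z)$ and $e' \in d_{r'}(z)$ be distinct. By Lemma~\ref{lem:first}(a), some path leads from $r$ through $e'$ to $z$. This path also contains $e$, so the two edges have different tails.

Suppose that the tail of $e$ is the earlier one. We claim that $e' \in d_r(z)$. Take any path from $r$ to $z$, and replace its part before $e$ by a path from $r'$ to the tail of $e$. The new path contains $e'$, necessarily after $e$. Hence the original path contains $e'$, as claimed.

Let $d(z)$ be the union of the sets $d_r(z)$ over the sources that reach $z$, ordered by tails. By the claim, every $d_r(z)$ is a final segment of $d(z)$. This proves (a).

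For $e \in U$ with tail $y$, let the parent of $e$ in $F$ be the last edge of $d(y)$, if $d(y) \ne \emptyset$. A parent has an earlier tail than its child, so $F$ is a forest. Retain this pointer in $F_r$ exactly when $d_r(y) \ne \emptyset$. In that case the parent is also the last edge of $d_r(y)$.

If $e$ is the last edge of $d_r(z)$ and has tail $y$, then
\[
d_r(z) = d_r(y) \cup \{e\}.
\]
Indeed, every path from $r$ to $z$ begins with a path from $r$ to $y$. Conversely, every path from $r$ to $y$ extends through $e$ to $z$, and the other members of $d_r(z)$ precede $e$ on the extended path. Statement (b) follows from this identity by induction along the topological order.
\end{proof}

Deleting a member of $d_r(z)$ disconnects $z$ from $r$. Next we identify few conflicts whose absence guarantees that nodes are disconnected in no other way.

Let $r \in T$ and $z \in N_D(r) \setminus \{r\}$. For each edge $e = (y,z)$ with $y \in N_D(r)$, put
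\[
\Pi_e = d_r(y) \cup (\{e\} \cap U).
\]
These sets are branches of $F_r$, and their intersection is $d_r(z)$. Two of them, possibly equal, already have this intersection. To see this, read each branch as a string from the top of the forest, and take the lexicographically first and last strings. Fix such a pair $\Pi,\Pi'$ for every $r$ and $z$.

\begin{definition}[Safe set] \label{def:safe}
A set $R \subseteq U$ is safe if there is no fixed pair $\Pi,\Pi'$ for which $R$ meets both $\Pi \setminus \Pi'$ and $\Pi' \setminus \Pi$.
\end{definition}

\begin{lemma} \label{lem:safe}
Let $R \subseteq U$ be safe, let $\Delta \subseteq \Gamma$, and let $z \in N_D(\Delta)$. Let $d_\Delta(z)$ be the smallest of the sets $d_r(z)$ over the sources $r \in \Delta$ that reach $z$ in $D$. Then $z \in N_{D-R}(\Delta)$ if and only if $R \cap d_\Delta(z) = \emptyset$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:forest}(a), it suffices to treat a single source $r$. The case $r \notin T$ is Lemma~\ref{lem:first}(c). For $r \in T$, necessity is clear, and we prove sufficiency by induction along the topological order. The case $z = r$ is trivial. Otherwise, suppose $R$ misses $d_r(z) = \Pi \cap \Pi'$. Since $R$ is safe, it misses all of $\Pi$ or all of $\Pi'$. Say it misses $\Pi_e$, where $e = (y,z)$. Then $e \notin R$, and $r$ reaches $y$ in $D - R$ by induction.
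\end{proof}

\subsection{Partition into safe sets}
The exponent in Theorem~\ref{thm:upper} comes from the following statement.

\begin{lemma} \label{lem:coloring}
Let a finite linearly ordered set be given with $q \ge 0$ partitions into intervals, called blocks. Let $m$ conflicts be given, each being a pair of distinct blocks of one partition. In polynomial time, the set can be partitioned into at most
\[
4^q \, q! \, (m+1)^{1-2^{-q}}
\]
classes, none of which meets both blocks of a conflict.
\end{lemma}
\begin{proof}
We use induction on $q$. For $q = 0$, one class suffices.

Let $q \ge 1$. Assign each point to a partition in which the block containing it has the largest cardinality. Fix a partition $r$, and number from left to right those of its blocks that contain a point assigned to $r$. Split the points assigned to $r$ according to the parity of this number. Over all $r$ this gives $2q$ sets. Let $Y$ be one of them, belonging to partition $r$.

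We claim that for every block $B$ of every partition, $B \cap Y$ lies within one block of partition $r$. Otherwise $B$ meets two numbered blocks of the same parity, and so it properly contains a numbered block lying between them. That block has a point assigned to $r$, although the point also lies in the larger block $B$. This contradicts the assignment.

The conflicts of partition $r$ form a graph on its blocks with at most $m$ edges. Color this graph greedily, using $\chi$ colors. Any two color classes are joined by an edge, so $\binom{\chi}{2} \le m$. Hence $\chi \le 2\sqrt{m+1}$ and $\chi \le m+1$. The colors split $Y$ into sets $Y_1,\ldots,Y_\chi$, none of which meets both blocks of a conflict of partition $r$.

By the claim, each block of another partition meets at most one $Y_i$. Let $m_i$ be the number of remaining conflicts whose two blocks both meet $Y_i$. Then $\sum_i m_i \le m$. Apply the induction hypothesis to each $Y_i$, with the other $q-1$ partitions restricted to it. With $\gamma = 1 - 2^{1-q}$, concavity gives
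\[
\sum_{i=1}^{\chi} (m_i+1)^\gamma \;\le\; \chi^{1-\gamma} (m+\chi)^\gamma \;\le\; 2 (m+1)^{(1+\gamma)/2} \;=\; 2 (m+1)^{1-2^{-q}} .
\]
Multiplying by $2q \cdot 4^{q-1}(q-1)!$ gives the stated bound.
\end{proof}

\begin{lemma} \label{lem:classes}
In polynomial time, $U$ can be partitioned into $O(n^{1-2^{1-p}} \log n)$ safe sets. Each of these sets $X$ has a linear order in which every set $X \cap d_r(z)$ is an interval, possibly empty.
\end{lemma}
\begin{proof}
Decompose $F$ into heavy paths, by joining each non-leaf to a child with the most descendants. Any other child has at most half as many descendants as its parent. So every branch of $F$ meets at most $1 + \log_2 |U| = O(\log n)$ heavy paths.

The \emph{depth} of a heavy path is the number of heavy paths met by the branch of its top element. Fix one of the $O(\log n)$ depths. List the heavy paths of this depth one after another, each from top to bottom, to obtain a linearly ordered set $U'$. Every branch of $F$ meets at most one of the listed paths.

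For $r \in T$, cut the listed paths at all pointers that are absent from $F_r$. This partitions $U'$ into intervals, called $r$-blocks. A branch of $F_r$ meets $U'$ in an interval that lies within one $r$-block.

Consider a fixed pair $\Pi,\Pi'$ belonging to $r$, and suppose that both $\Pi \setminus \Pi'$ and $\Pi' \setminus \Pi$ meet $U'$. The two intersections lie in different $r$-blocks. Indeed, of any two elements of one $r$-block, one is an ancestor of the other in $F_r$, and a branch containing the lower element also contains the upper one. Declare these two $r$-blocks to be a conflict.

There are $|T| \le p-1$ partitions and at most $pn$ conflicts. Lemma~\ref{lem:coloring} splits $U'$ into $O(n^{1-2^{1-p}})$ classes, and each of them is safe. The interval property follows from Lemma~\ref{lem:forest}(b), since it holds in $U'$ and is inherited by subsets.
\end{proof}

\subsection{Optimization within one safe set}
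Let $X$ be one of the sets in Lemma~\ref{lem:classes}. All subsets of $X$ are safe. By Lemmas~\ref{lem:rigid}, \ref{lem:first} and \ref{lem:safe}, a set $R \subseteq X$ is redundant if and only if
\begin{equation} \label{eqn:budgets}
\sum_{\substack{z \in N_D(\Delta) \\ R \,\cap\, d_\Delta(z) \ne \emptyset}} w_z \;<\; w(N_D(\Delta)) - \beta(\Delta) \qquad \text{for all $\emptyset \ne \Delta \subsetneq \Gamma$.}
\end{equation}
These are fewer than $2^p$ constraints. Each of them bounds the total weight of the intervals $X \cap d_\Delta(z)$ that are met by $R$.

\begin{lemma} \label{lem:budgets}
Let a finite linearly ordered set $X$ be given with $K \ge 1$ families of intervals of nonnegative rational weights, and with rational bounds $\sigma_1,\ldots,\sigma_K > 0$. Let $\lambda_k(R)$ be the total weight of the intervals of family $k$ that meet $R$. Call $R \subseteq X$ admissible if $\lambda_k(R) < \sigma_k$ for all $k$. An admissible set of at least $1/K$ times the maximum cardinality can be found in polynomial time.
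\end{lemma}
\begin{proof}
Consider every admissible pair $\{u,v\}$ with $u < v$, and put $\sigma'_k = \sigma_k - \lambda_k(\{u,v\}) > 0$. For a set $R$ strictly between $u$ and $v$, let $\mu_k(R)$ be the weight of the intervals of family $k$ that meet $R$ and lie strictly between $u$ and $v$. Then $\lambda_k(R \cup \{u,v\}) = \lambda_k(\{u,v\}) + \mu_k(R)$. Hence $R \cup \{u,v\}$ is admissible whenever
\[
\varphi(R) := \sum_{k=1}^K \frac{\mu_k(R)}{\sigma'_k} < 1 .
\]
Charge each interval to the first member of $R$ that it contains. The charge to a member depends only on that member and its predecessor in $R \cup \{u\}$. Dynamic programming therefore minimizes $\varphi$ for each cardinality of $R$. Return the largest admissible set found in this way, also considering all sets with at most one element.

Let $R^\star$ be a maximum admissible set, with $t$ elements. The claim is clear if $t \le K$. Otherwise put $h = \lfloor (t-1)/K \rfloor \ge 1$. For $j = 0,\ldots,K$, let $u_j$ be the element of $R^\star$ in position $1 + jh$. For $j \ge 1$, let $R_j$ be the part of $R^\star$ strictly between $u_{j-1}$ and $u_j$. Write $\mu_{k,j}$ and $\sigma'_{k,j}$ for the values of $\mu_k(R_j)$ and $\sigma'_k$ at the pair $\{u_{j-1},u_j\}$.

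The intervals counted in $\mu_{k,1},\ldots,\mu_{k,K}$ are distinct members of family $k$. They all meet $R^\star$, and none contains any of $u_0,\ldots,u_K$. Since $R^\star$ is admissible, it follows that $\sum_i \mu_{k,i} < \sigma'_{k,j}$ for all $k$ and $j$. Hence
\[
\sum_{j=1}^K \sum_{k=1}^K \frac{\mu_{k,j}}{\sigma'_{k,j}} < K .
\]
Thus $\varphi(R_j) < 1$ for some $j$. For this pair the procedure finds an admissible set with at least $h + 1 \ge t/K$ elements.
\end{proof}

The complete procedure is as follows.

\begin{algorithm}[Redundant set of a core with at most $p$ sources] \label{alg:main} \hspace{0cm}
\begin{enumerate}
\item Find the candidates using Lemma~\ref{lem:rigid}. If there are none, return $\emptyset$.
\item Partition the candidates as in Lemma~\ref{lem:first}.
\item Partition each class into safe sets as in Lemma~\ref{lem:classes}.
\item On each safe set, apply Lemma~\ref{lem:budgets} to the constraints (\ref{eqn:budgets}).
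\item Return the largest set obtained.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For fixed $p$, Algorithm~\ref{alg:main} runs in polynomial time, and its output is redundant by (\ref{eqn:budgets}). It produces $M = O(n^{1-2^{1-p}} \log n)$ safe sets. One of them contains at least a fraction $1/M$ of a maximum redundant set of the core, and this part is itself redundant. By Lemma~\ref{lem:budgets}, the ratio on the core is at most $2^p M$. Cores with one source are solved exactly as in Theorem~\ref{thm:easy}. By Lemma~\ref{lem:decomp}, the sets found on the cores combine with an optimal choice of relations outside $E^=$ to give the same ratio for the whole system.
\end{proof}

\begin{remark}
The two bounds match for a structural reason. By Lemma~\ref{lem:first}, at most $p-1$ sources are affected by deletions within one class. Each of them contributes one partition into blocks, and each partition halves the distance of the exponent from $1$. In Section~\ref{sec:lower}, the sources $r_1,\ldots,r_{p-1}$ realize $p-1$ nested partitions, and $r_p$ is the unaffected source.
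\end{remark}

\section{Conclusions} \label{sec:conclusion}
For precedence relation systems with only positive cycles, the polynomial-time solvability established in \cite{Sou} extends to one side constraint of sign count at most one. Unless $\mathrm{P} = \mathrm{NP}$, it does not extend to sign count two. For every fixed bound $p$ on the sign count, the best approximation exponent is then exactly $1 - 2^{1-p}$. By Lemma~\ref{lem:decomp}, the difficulty arises only when the side constraint forces precedence relations to hold with equality, as happens when it describes the optimal schedules for a nonconstant linear cost.

Theorem~\ref{thm:lower} also applies to the larger class of systems in which zero-weight cycles are allowed. The proof of Theorem~\ref{thm:upper} uses the acyclicity of the cores, and we do not know whether the same exponents can be achieved for that class.

\end{document}
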